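# Effective dimension reduction for sparse functional data without the linearity assumption

Claude

*Autonomous unpublished manuscript*

## Summary

Inverse regression recovers an effective dimension reduction space from a few noisy measurements per curve, provided that the predictor satisfies a linearity assumption. We determine what can be learned when this assumption, and the accompanying coverage condition, are removed. If the number of visits per subject is bounded, the space is not identifiable. For designs with a finite mean number of visits we find the minimax rate under smoothness and tail regularity conditions, and show that it is governed by the tail of the visit distribution. The rate is logarithmic for Poisson and negative binomial visits and polynomial for power tails. Up to an explicit critical tail index it equals a rate that cannot be improved even in the functional linear model. A suitably randomized sparse design can therefore replace both assumptions at no cost in rate.

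*Some key words*: Effective dimension reduction; Linearity assumption; Minimax rate; Sampling design; Sparse functional data.

## 1. Introduction

A scalar outcome $Y$ may depend on a random trajectory $X\in H=L^2[0,1]$ only through a few linear projections,

$$Y=h(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle;\epsilon),\tag{1}$$

where $h$ is unknown and $\epsilon$ is independent of $X$. The target is the effective dimension reduction space $S_{Y|X}=\mathrm{span}(\beta_1,\ldots,\beta_K)$. In a longitudinal study each trajectory is measured with error at a random number $N$ of visits. We call the design sparse when $E(N)<\infty$.

Jiang et al. (2014) and Yao et al. (2015) extended the inverse regression of Li (1991) and Ferré & Yao (2003) to such designs. The cumulative slicing method of Yao et al. (2015) pools all measurements to estimate $E\{X(t)1(Y\le y)\}$. Two assumptions connect this moment with $S_{Y|X}$. The linearity assumption requires the regression of $X$ on the indices to be linear. The coverage condition requires these moments to span $K$ dimensions, and typically fails for symmetric links. For completely observed curves, Chen et al. (2023) proved the optimality of inverse regression under the same two assumptions.

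When the predictor is fully observed, neither assumption is essential (Xia et al., 2002; Chen et al., 2011; Ma & Zhu, 2012). The methods that avoid them evaluate nonlinear functions of each subject's indices, which sparse data do not supply. Radchenko et al. (2015) approached this difficulty as an errors-in-variables problem. Yang & Xu (2022) substituted predicted scores into a distance covariance criterion, but their consistency theorem concerns complete curves under an independence condition. Yan & Yao (2026) obtained minimax rates from sparse to dense designs for the functional linear model, where two moments suffice. We are not aware of a corresponding result for (1) with an unknown link and without a structural assumption on the law of $X$.

In this article we show that the minimax rate for the squared error in $S_{Y|X}$ is

$$r_n=n^{-(2b-1)/(2a+2b)}+\lambda_n^{-2s(2b-1)/(a+2b-1)}.\tag{2}$$

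Here $a$, $b$ and $s$ measure the smoothness of the predictor, the index functions and the link, and

$$I(\lambda)=E\{e^{-\lambda^2/N}1(N\ge\lambda)\},\qquad \lambda_n=\sup\{\lambda>0:nI(\lambda)\ge\lambda^{2s}\}.\tag{3}$$

The first term of (2) is present already in the linear model. The second is the price of dropping linearity, and $\lambda_n$ is the highest frequency of the link that the design can resolve. Designs with the same mean number of visits can give anything from nonidentifiability to the linear-model rate.

Several of our tools have precedents. Unbiased estimation of a polynomial approximation was used by Lepski et al. (1999) and Cai & Low (2011). Estimating a nonlinear function of a mean from a random number of noisy copies is an idea from sequential analysis. Cesa-Bianchi et al. (2010) used it for online learning with analytic convex losses, and showed that one copy does not suffice; see also Rhee & Glynn (2015). The two scales in (3), $N$ and $(N\log n)^{1/2}$, appear in the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019). Our contribution is the matching pair of bounds (2), in a problem with an unknown link of finite smoothness and an ill-posed, infinite-dimensional target.

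## 2. Methodology

### 2·1. *Dimension reduction without linearity*

Fix $a>1$, $b>1/2$, an integer $s\ge2$ and a large constant $L$, and put $\tau=(a+2b-1)/2$. Let $\phi_1=1$ and $\phi_j(t)=2^{1/2}\cos\{(j-1)\pi t\}$ for $j\geq 2$. Let $\Pi_J$ be the projector onto $H_J=\mathrm{span}(\phi_1,\ldots,\phi_J)$, and write

$$\|u\|_a^2=\sum_j j^{-a}\langle u,\phi_j\rangle^2 .$$

A tuple $A=(u_1,\ldots,u_d)$ is called a frame if it is orthonormal for this norm. For any tuple, $\langle A,X\rangle$ is the column vector of the $\langle u_k,X\rangle$, and $\|A\|^2=\sum_k\|u_k\|^2$, with $\|A\|_a$ defined likewise. Tuples are multiplied by matrices on the right.

We observe $n$ independent copies of $\{Y,N,(T_j,U_j)_{j\le N}\}$. The law of $N$ is fixed and known, with tail $\bar F(x)=\mathrm{pr}(N\ge x)$.

*Assumption* 1. The count $N\ge1$ has finite mean and is independent of all other variables. Given $(X,Y)$, the pairs $(T_j,U_j)$ are independent and identically distributed, $T_j$ is uniform on $[0,1]$, $E(U_j\mid X,Y,T_j)=X(T_j)$ and $E(U_j^2\mid X,Y,T_j)\le L^2$.

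Thus $\|X\|_\infty\le L$. The law of the measurement error is unknown and may depend on the trajectory.

*Assumption* 2. For all $u\in H$, $E(\langle u,X\rangle^2)\le L\|u\|_a^2$. For every frame $A$ of size $K$ or $2K$, the vector $\langle A,X\rangle$ has a density bounded above by $L$. On the ball $\{|z|\le3\}$ this density is at least $1/L$, and $E(\langle u,X\rangle^4\mid\langle A,X\rangle=z)\le L\|u\|_a^4$.

This replaces the linearity of conditional moments by their boundedness. No density need be continuous, and the $\phi_j$ need not be eigenfunctions. By Lemma A4, the assumption holds for every law whose density is bounded above and away from zero relative to a suitably truncated Gaussian process.

*Assumption* 3. The tuple $B=(\beta_1,\ldots,\beta_K)$ is a frame, and $|\langle\beta_k,\phi_j\rangle|\le Lj^{-b}$.

Let $W=\psi(Y)\in\mathbb R^q$, where $\psi$ is a known nonconstant function. Examples are $W=Y$ and the cumulative slices $W=\{1(Y\le y_1),\ldots,1(Y\le y_q)\}^{\mathrm T}$. Write $Z=\langle B,X\rangle$, and let a dot denote a Jacobian.

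*Assumption* 4. We have $E(|W|^2\mid X)\le L$ and $E(W\mid X)=g(Z)$, where $\|g\|_{C^s(\mathbb R^K)}\le L$ and $\int_{|z|\le1}\dot g^{\mathrm T}\dot g\,dz\ge L^{-1}I_K$.

The last inequality says only that no index is redundant, so symmetric links are allowed. By Lemma A2, $\mathrm{span}(B)$ is the only effective dimension reduction space of dimension at most $K$. We denote its orthogonal projector in $H$ by $P$, and the class of models satisfying (1) and Assumptions 1–4 by $\mathcal M$. Throughout, $L$ exceeds a constant depending only on $(a,b,s,K,\psi)$.

**Theorem 1.** *For every integer $m$ there are two models in $\mathcal M$ with the same law of $X$ and different spaces $S_{Y|X}$, under which $\{Y,X(t_1),\ldots,X(t_m)\}$ has the same distribution for all $t_1,\ldots,t_m$.*

With boundedly many visits, therefore, no method is consistent on $\mathcal M$, even if the measurements are exact and the law of $X$ is known.

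### 2·2. *Unbiased estimation of nonlinear moments*

Suppose for the rest of §2 that $N$ is unbounded. The tuning parameter is a sequence $\rho\to0$, and $J=\lceil\rho^{-1/\tau}\rceil$. Let $L_1$ be twice the supremum of $\|B\|$ under Assumption 3, and let $\mathcal B$ be the set of frames $A\in H_J^K$ with $\|A\|\le L_1$. For these frames, $|\langle A,X\rangle|\le R=\max(3,LL_1)$.

Let $\mathcal P_k$ denote the polynomials on $\mathbb R^K$ of total degree at most $k$. Their norms are taken over $\mathcal C=[-2R,2R]^K$, and $\|\cdot\|_\mu$ is the $L^2$ norm for the product arcsine distribution $\mu$ on $\mathcal C$. We use Jackson's theorem in the following form (Bagby et al., 2002). If $f$ is $C^r$ near $\mathcal C$ and $k\ge1$, then some $p\in\mathcal P_k$ satisfies

$$\|f-p\|_{C^j}\le Ck^{j-r}\|f\|_{C^r}\qquad\{0\le j\le\min(r,k)\}.\tag{4}$$

Here and below, $c$ and $C$ are positive constants that do not depend on $n$ or on the model in $\mathcal M$.

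Fix $A\in\mathcal B$. Given $(X,Y)$, the vectors $\hat Z_j=A(T_j)^{\mathrm T}U_j$ are independent with mean $\langle A,X\rangle$. For $p\in\mathcal P_k$ and $m\ge k$, form $\hat p_m$ by replacing each monomial $z_{i_1}\cdots z_{i_l}$ with the average of $\hat Z_{j_1i_1}\cdots\hat Z_{j_li_l}$ over distinct $j_1,\ldots,j_l\le m$. Weighting by the number of visits, we define

$$\mathcal U_k(p)=\frac{e^{-\kappa^2k^2/N}\,1(N\ge\kappa k)}{I(\kappa k)}\,\hat p_{N-2}.$$

**Proposition 1.** *There is a constant $\kappa\ge4$ such that, for all $A\in\mathcal B$, $k\ge1$ and $p\in\mathcal P_k$,*

$$E\{\mathcal U_k(p)\mid X,Y\}=p(\langle A,X\rangle),\qquad E\{(1+|W|^2)\,\mathcal U_k(p)^2\}\le C\|p\|_\mu^2/I(\kappa k).$$

*The statistic may be multiplied by a factor $u(T_j)U_j$ from either or both of the last two visits. Each such factor multiplies the conditional mean by $\langle u,X\rangle$ and the bound by $L^2\|u\|^2$.*

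For smooth polynomials a multilevel version is better. Let $\Lambda$ be the largest power of two not exceeding $\rho^{-1/s}/(8\kappa)$. By differencing best uniform approximations and applying (4), we can write any $p\in\mathcal P_{4\Lambda}$ as $\sum_kp_k$, where $k$ runs over $1,2,4,\ldots,4\Lambda$, $p_k\in\mathcal P_k$ and $\|p_k\|_\infty\le Ck^{1-s}\|p\|_{C^{s-1}}$. The unbiased statistic $\mathcal U(p)=\sum_k\mathcal U_k(p_k)$ then satisfies

$$\frac1nE\{(1+|W|^2)\,\mathcal U(p)^2\}\le Cv_n\|p\|_{C^{s-1}}^2,\qquad v_n=\frac1n\Big\{\sum_kk^{1-s}I(\kappa k)^{-1/2}\Big\}^2.\tag{5}$$

Subjects with few visits supply the large low-degree terms, and the rare subjects with many visits supply the small corrections.

### 2·3. *Estimation of the effective dimension reduction space*

The first half of the sample gives a pilot estimator. Let $\mathcal G=\{g'\in\mathcal P_\Lambda^q:\|g'\|_{C^s}\le L_2\}$, with $L_2$ large enough that $\mathcal G$ contains the approximations (4) of all links in Assumption 4. Let $\mathcal F$ be the product of minimal $\rho$-nets of $\mathcal G$ and $\mathcal B$, in the norms $\|\cdot\|_\infty$ and $\|\cdot\|$.

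Divide the half-sample into $\lceil8\log(J|\mathcal F|)\rceil$ equal blocks, discarding any remainder. For each $(g',A)\in\mathcal F$, compute the median of the block means (Nemirovsky & Yudin, 1983) of

$$\mathcal U(|g'|^2)-2W^{\mathrm T}\mathcal U(g').\tag{6}$$

Let $(\tilde g,\tilde B)$ minimize this median. Write $\tilde Z=\langle\tilde B,X\rangle$, and let $\tilde P$ be the projector onto $\mathrm{span}(\tilde B)$.

The second half is used for one Gauss–Newton step, with the pilot held fixed. Choose a smooth function equal to one on $\{|z|\le2\}$ and zero outside $\{|z|\le3\}$, and let $w\in\mathcal P_\Lambda$ be its approximation (4) with $r=s$. For large $n$,

$$\|w\|_{C^s}\le C,\qquad w\ge1/2\ \text{ on }\{|z|\le2\},\qquad |w|\le C\rho\ \text{ on }\mathcal C\setminus\{|z|\le3\}.\tag{7}$$

Consider increments $\theta=(d,\Delta)$, where $d\in\mathcal P_\Lambda^q$ and every component of $\Delta\in H_J^K$ is $a$-orthogonal to $\tilde B$. Put

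$$f_\theta=d(\tilde Z)+\dot{\tilde g}(\tilde Z)\langle\Delta,X\rangle,\qquad|\theta|^2=\int(w^2+\rho^2)|d|^2\,d\mu+\|\Delta\|_a^2.$$

Take an orthonormal basis consisting of elements $(d_i,0)$ and $(0,\Delta_j)$, where each $\Delta_j$ has a single nonzero component $u_j$. In these coordinates, define the symmetric matrix $\Gamma$ and the vector $\Psi$ by

$$E\{w^2(\tilde Z)|W-\tilde g(\tilde Z)-f_\theta|^2\}+\rho^2\|d\|_\mu^2=\theta^{\mathrm T}\Gamma\theta-2\theta^{\mathrm T}\Psi+\text{constant}.$$

Apart from the known penalty, each entry is a sum of expectations of a polynomial in $\tilde Z$ of degree at most $4\Lambda$, multiplied by at most one component of $W$ and at most two factors $\langle u_j,X\rangle$. We estimate it by the sample mean of the corresponding unbiased statistic, using $\mathcal U_{4\Lambda}$ if the entry involves some $d_i$ and $\mathcal U$ otherwise. Set $(\hat d,\hat\Delta)=\hat\Gamma^{-1}\hat\Psi$, or zero if $\hat\Gamma$ is singular. The final estimator $\hat P$ is the projector onto $\mathrm{span}(\tilde B+\hat\Delta)$.

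## 3. Asymptotic properties

We measure error in the Hilbert–Schmidt norm $\|\cdot\|_{\mathrm H}$, and all $O_{\mathrm p}$ statements are uniform over $\mathcal M$. The lower bound needs no further condition.

**Theorem 2.** *For every law of $N$ with finite mean there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check P}\ \sup_{\mathcal M}\ \mathrm{pr}(\|\check P-P\|_{\mathrm H}^2\ge cr_n)\ge1/8,$$

*where the infimum is over all estimators. If $\bar F(x)\ge e^{-Cx}$ for some $C$ and all $x\ge1$, this remains true when the errors $U_j-X(T_j)$ are independent $N(0,\sigma^2)$ variables with known $\sigma\in(0,1]$.*

For $K=1$, the first term of $r_n$ is derived within a functional linear model with a known predictor law. The second comes from a density that oscillates in step with the link. Neither oscillation can be detected, but their product imitates a rotation of the index.

**Theorem 3.** *Let $N$ be unbounded, and put $\delta_n^2=\rho^2+\{v_n(J+\Lambda^K)\log J\}^{1/2}$.*

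(i) *If $\delta_n\to0$, then $\|\tilde P-P\|_{\mathrm H}^2=O_{\mathrm p}(J^a\delta_n^2)$. In particular, $\tilde P$ is uniformly consistent when $\rho\to0$ sufficiently slowly.*

(ii) *Suppose that $\bar F(C_0x)\le\bar F(x)^2$ for some $C_0\ge2$ and all large $x$. With $\rho=(\lambda_n/C_0^2)^{-s}$, we have $\|\tilde P-P\|_{\mathrm H}^2=O_{\mathrm p}(r_n)$.*

By Theorems 1 and 3, consistent estimation is possible if and only if $N$ is unbounded. For the light tails in (ii), the pilot is rate optimal at every smoothness level. Heavier tails call for the second step and two more conditions.

*Assumption* 5. The count $N$ is unbounded, and $x^{s-2}\bar F(x)$ is of the same order as some monotone function on $[1,\infty)$.

*Assumption* 6. We have $b\ge(a+5)/2$ and $s\ge\max(K,2)\tau$.

Assumption 5 covers Poisson, negative binomial, lognormal and power tails. Assumption 6 makes the linearization error negligible.

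**Theorem 4.** *Under Assumptions* 1–6*, with $\rho=\max\{n^{-\tau/(2a+2b)},\lambda_n^{-s}\}$,*

$$\|\hat P-P\|_{\mathrm H}^2=O_{\mathrm p}(r_n).$$

*Hence $r_n$ in* (2) *is the minimax rate.*

For comparison, optimizing the bound in Theorem 3 of Yao et al. (2015) gives the squared rate $n^{-(2b-1)/(6a+3b+3)}$ under linearity and coverage. The two sets of conditions are not nested, since that theorem allows unbounded trajectories and measures smoothness in the unknown eigenbasis.

## 4. Examples of sparse designs

Let $\mathcal E$ be a standard exponential variable. For $\lambda\ge1$, definition (3) gives

$$I(\lambda)=E[\bar F\{\max(\lambda,\lambda^2/\mathcal E)\}],\qquad\max\{e^{-\lambda}\bar F(\lambda),e^{-1}\bar F(\lambda^2)\}\le I(\lambda)\le\bar F(\lambda).\tag{8}$$

Thus $-\log I(\lambda)$ has order $\lambda\log\lambda$ for a Poisson tail and order $\lambda$ for a negative binomial tail, while $I(\lambda)\asymp\lambda^{-2\gamma}$ if $\bar F(x)\asymp x^{-\gamma}$. Table 1 follows, with critical index

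$$\gamma^*=\frac{s(a+1)}{a+2b-1}.$$

Table 1. *Minimax rates for the squared error; the last two upper bounds use Assumption 6*

| Tail of $N$ | Order of $\lambda_n$ | Minimax rate |
|---|---|---|
| Bounded | $1$ | $1$ |
| Poisson | $\log n/\log\log n$ | $(\log\log n/\log n)^{s(2b-1)/\tau}$ |
| Negative binomial | $\log n$ | $(\log n)^{-s(2b-1)/\tau}$ |
| $x^{-\gamma}$, $\gamma>\gamma^*$ | $n^{1/(2s+2\gamma)}$ | $n^{-s(2b-1)/\{2\tau(s+\gamma)\}}$ |
| $x^{-\gamma}$, $1<\gamma\le\gamma^*$ | $n^{1/(2s+2\gamma)}$ | $n^{-(2b-1)/(2a+2b)}$ |

For instance, take $a=2$, $b=7/2$, $s=8$ and $K\le2$, so that $\gamma^*=3$. The design $\mathrm{pr}(N\ge m)=m^{-3}$ uses about 1·2 visits per subject on average and attains the linear-model rate $n^{-6/11}$. Giving every subject exactly 100 visits does not even identify the space.

In the last row of the table, both ends of the visit distribution are needed. Capping the number of visits destroys identifiability, by Theorem 1. Keeping only subjects with at least $m_n\to\infty$ visits loses the rate, because part (b) of the proof of Theorem 2 then applies with $nE(N)$ replaced by $nE\{N1(N\ge m_n)\}=o(n)$.

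These results concern statistical rather than computational limits. The pilot searches a finite but very large set, and $K$ and the smoothness indices are taken as known. We have not treated unbounded trajectories, or shown that (2) is attained for power tails when Assumption 6 fails.

## Appendix

### *Auxiliary lemmas*

**Lemma A1.** *For $p\in\mathcal P_k$ and every multi-index $\alpha$,*

$$\int_{[-R,R]^K}(\partial^\alpha p)^2\le C(Ck)^{2|\alpha|}\|p\|_\mu^2.$$

*Proof.* By Fubini's theorem it suffices to treat $K=1$ and a derivative of order $l\in\{1,\ldots,k\}$, the other orders being trivial. The function $p(2R\cos\vartheta)$ is a trigonometric polynomial of degree at most $k$. By Parseval's identity, its $L^2$ norm over a period of the line $\mathrm{Im}\,\vartheta=y$ is at most $e^{k|y|}$ times that on the real line.

Let $r=Rl/(2k)$, and let $D$ be the complex $r$-neighbourhood of $[-R,R]$. On $D$, the map $\arccos\{\cdot/(2R)\}$ has imaginary part at most $Cr$ in absolute value, and its derivative is bounded above and away from zero. Hence $\iint_D|p|^2\le Cre^{Cl}\|p\|_\mu^2$. Orthogonality of powers on a disc gives

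$$|p^{(l)}(x)|^2\le\frac{(l+1)(l!)^2}{\pi r^{2l+2}}\iint_{|z-x|\le r}|p|^2.$$

Integrate over $x\in[-R,R]$. Each $z$ is counted on an interval of length at most $2r$, and $l!\,r^{-l}\le(2k/R)^l$. The claim follows. □

**Lemma A2.** *Let $\tilde B$ be a frame of size $K$, and suppose that $E|\tilde g(\langle\tilde B,X\rangle)-g(Z)|^2\le\delta^2$ for some measurable $\tilde g$. If $\delta\le c$, then*

$$BM^{-1}=\tilde B+\Delta_1,\qquad\|\Delta_1\|_a\le C\delta,$$

*where $\Delta_1$ is $a$-orthogonal to $\tilde B$ and the singular values of $M$ lie in $[1/2,1]$.*

*Proof.* Extend $\tilde B$ to a frame $(\tilde B,A)$ of size $2K$ such that $B=\tilde BM+AM'$. Then $M^{\mathrm T}M+M'^{\mathrm T}M'=I_K$. By Assumption 2, the function $f(z,\zeta)=\tilde g(z)-g(M^{\mathrm T}z+M'^{\mathrm T}\zeta)$ has $L^2$ norm at most $C\delta$ on the ball of radius 3 in $\mathbb R^{2K}$.

Let $u$ be a unit vector, $v=M'^{\mathrm T}u$ and $0<t\le1$. With $x=M^{\mathrm T}z+M'^{\mathrm T}\zeta$, we have $f(z,\zeta)-f(z,\zeta+tu)=g(x+tv)-g(x)$. Complete $x$ to orthonormal coordinates and integrate over the ball of radius 2, which contains a product of two unit balls. Assumption 4 then gives

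$$C\delta\ge\Big\{\int_{|x|\le1}|g(x+tv)-g(x)|^2dx\Big\}^{1/2}\ge L^{-1/2}t|v|-Ct^2|v|^2.$$

As $|v|\le1$, a small fixed $t$ yields $\|M'\|\le C\delta$. Take $\Delta_1=AM'M^{-1}$. □

**Lemma A3.** *Let $M$ have singular values in $[1/2,1]$, and let $A\in H_J^K$ satisfy $\|A-BM^{-1}\|_a\le\delta$. Then the projector $P_A$ onto $\mathrm{span}(A)$ satisfies $\|P_A-P\|_{\mathrm H}^2\le C(J^a\delta^2+J^{1-2b})$.*

*Proof.* Splitting the coefficients at $J$ gives $\|A-BM^{-1}\|^2\le J^a\delta^2+CJ^{1-2b}$. The Gram matrix of $BM^{-1}$ in $H$ is at least $I_K$, and $P_A$ has rank at most $K$. Hence $\|P_A-P\|_{\mathrm H}^2\le2\|P-P_AP\|_{\mathrm H}^2\le2\|A-BM^{-1}\|^2$. □

Let $G=\sum_jj^{-a/2}\eta_j\phi_j$, with independent standard normal $\eta_j$. Since $a>1$, its increments have variance at most $C|t-t'|^{\min(a-1,1)}$, so $G$ has continuous paths and $E\|G\|_\infty<\infty$. Put $\|v\|_*^2=\sum_jj^a\langle v,\phi_j\rangle^2$. Then $|\langle u,v\rangle|\le\|u\|_a\|v\|_*$ and $\|v\|_\infty\le C\|v\|_*$.

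**Lemma A4.** *Let $\nu$ be a continuous seminorm on $C[0,1]$ with $\|v\|_\infty/2\le\nu(v)\le C_1\|v\|_*$ and $E\{\nu(G)\}\le C_1$. There is $L_0=L_0(C_1)\ge1$ such that $\mathrm{pr}\{\nu(G)\le L_0\}\ge1/2$ and the following holds. Let $X^0$ have the law of $G$ given $\nu(G)\le L_0$, and let $v$ be independent of $X^0$ with $\|v\|_*\le1$. Every law with a density in $[1/C_2,C_2]$ relative to that of $X^0+v$ has uniformly bounded paths and satisfies Assumption* 2*, with constants depending only on $(a,K,C_1,C_2)$.*

*Proof.* For a frame $A$, the vector $\langle A,G\rangle$ has the standard normal density $\varphi$. Given $\langle A,G\rangle=z$, we have $G=G'+v_z$, where $\|v_z\|_*=|z|$ and $G'$ is centred Gaussian with a law free of $z$. Jensen's inequality gives $E\{\nu(G')\}\le C_1$. For $L_0=\max(1,10C_1)$, the event $\nu(G)\le L_0$ therefore has probability at least $1/2$, both unconditionally and given any $|z|\le4$.

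The density $f^0$ of $\langle A,X^0\rangle$ is thus at most $2\varphi$, and at least $\varphi/2$ on $\{|z|\le4\}$. Also, for all $z$,

$$f^0(z)E(\langle u,X^0\rangle^4\mid\langle A,X^0\rangle=z)\le C\varphi(z)(1+|z|^4)\|u\|_a^4\le C\|u\|_a^4,$$

and $E(\langle u,X^0\rangle^2)\le2\|u\|_a^2$. Adding $v$ moves $\langle A,X^0\rangle$ by at most 1 and $\langle u,X^0\rangle$ by at most $\|u\|_a$. The bounds therefore persist, with the lower bound holding on $\{|z|\le3\}$. The change of density affects only the constants. □

### *Proofs of the theorems*

*Proof of Theorem* 1. We begin with a construction that is also used for Theorem 2. Fix $J\ge K$. For a function $x$, put

$$\eta_j(x)=j^{a/2}\langle\phi_j,x\rangle,\qquad\bar\eta(x)=J^{-1/2}\sum_{J<j\le2J}\eta_j(x).$$

Let $x_1=(\Pi_{2J}-\Pi_J)x$ and $x_0=x-x_1$. The seminorm $\nu(x)=\max\{\|x_0\|_\infty,\|x_1\|_\infty,|\bar\eta(x)|\}$ satisfies the conditions of Lemma A4 uniformly in $J$, because $E\|G_i\|_\infty\le E\|G\|_\infty$. Let $X^0$ be the resulting process.

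For $\lambda\ge\pi$, let $V_1,\ldots,V_k$ be independent uniform variables on $(-\pi/\lambda,\pi/\lambda)$, independent of $X^0$. Let $h_1,\ldots,h_k$ be orthogonal to $\phi_{J+1},\ldots,\phi_{2J}$, with $\langle h_l,\phi_1\rangle=1$ and $\|\sum_lV_lh_l\|_*\le1$. Under $\mathbb Q$, let $X=X^0+\sum_lV_lh_l$. Write $\eta_j=\eta_j(X)$ and $\zeta=\bar\eta(X)/(2L_0)$, so that $|\zeta|\le1/2$ and $\zeta$ does not involve the $V_l$. Since $E(e^{i\lambda V_l})=0$,

$$d\mathbb P=\{1+\zeta\cos(\lambda\eta_1)\}\,d\mathbb Q$$

defines a probability law. It satisfies Assumption 2 by Lemma A4.

Choose $y_0$ and $y_1$ with $\psi(y_0)\ne\psi(y_1)$. Let $X$ have law $\mathbb P$, and let $Y\in\{y_0,y_1\}$ have $\mathrm{pr}(Y=y_1\mid X)$ equal to one of

$$p_0=\tfrac12+c_0\Big\{\eta_1+\lambda^{-s}\cos(\lambda\eta_1)+\sum_{j=2}^K\eta_j^2\Big\},\qquad p_1=\tfrac12+c_0\Big\{\eta_1+\tfrac12\lambda^{-s}\zeta+\sum_{j=2}^K\eta_j^2\Big\}.$$

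The constant $c_0>0$ is chosen so that both lie in $[1/4,3/4]$. The first model has directions $\phi_1,\ldots,\phi_K$. In the second, $\phi_1$ is replaced by

$$\beta=\phi_1+(4L_0)^{-1}\lambda^{-s}J^{-1/2}\sum_{J<j\le2J}j^{a/2}\phi_j.\tag{A1}$$

After normalization, Assumption 3 holds whenever $\lambda^{-s}\le CJ^{-\tau}$. Assumption 4 holds once the links are smoothly cut off outside the bounded range of the indices, because $\lambda^{-s}\cos(\lambda z)$ has $C^s$ norm bounded in $\lambda$ and first derivative at most $1/\pi$. Direct multiplication gives

$$(p_1-p_0)\frac{d\mathbb P}{d\mathbb Q}=c_0\lambda^{-s}\Big\{\Big(\frac{\zeta^2}2-1\Big)\cos(\lambda\eta_1)-\frac\zeta2\cos(2\lambda\eta_1)\Big\}.\tag{A2}$$

Now take $J=K$ and $k=m+1$. Choose the $h_l$ infinitely differentiable, with disjoint supports inside $(0,1)$. The linear constraints can be met because the $\phi_j$ are linearly independent on every interval. The norms $\|h_l\|_*$ are finite, so the norm constraint holds for large $\lambda$.

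Given $t_1,\ldots,t_m$, some $h_l$ vanishes at all these points. Then $X(t_1),\ldots,X(t_m)$, $\zeta$ and $\eta_1-V_l$ are free of $V_l$, while $E(e^{i\lambda V_l})=E(e^{2i\lambda V_l})=0$. By (A2), $E_{\mathbb P}\{p_1-p_0\mid X(t_1),\ldots,X(t_m)\}=0$, which proves the theorem. □

*Proof of Proposition* 1. Condition on $(X,Y,N)$, and write $z=\langle A,X\rangle$ and $m=N-2$. On $\{N\ge\kappa k\}$ we have $m\ge N/2\ge k$. Substituting $\hat Z_j=z+(\hat Z_j-z)$ gives

$$\hat p_m=\sum_{l=0}^k\frac1{l!}\binom ml^{-1}\sum_{j_1<\cdots<j_l}D^lp(z)[\hat Z_{j_1}-z,\ldots,\hat Z_{j_l}-z].$$

The mean is $p(z)$, and the summands are orthogonal. The covariance of $\hat Z_j$ is at most $R^2I_K$, and $m!/(m-l)!\ge(m/e)^l$. Therefore

$$E(\hat p_m^2\mid X,Y,N)\le\sum_l\frac{(eR^2/m)^l}{l!}|D^lp(z)|^2,$$

where $|D^lp|^2$ is the sum of squares of the $K^l$ partial derivatives. We have $E(|W|^2\mid X)\le L$, and $z$ has a bounded density supported in $[-R,R]^K$. Lemma A1 thus yields

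$$E\{(1+|W|^2)\hat p_m^2\mid N\}\le Ce^{C'k^2/N}\|p\|_\mu^2,$$

with $C'$ not depending on $\kappa$. Choose $\kappa^2\ge\max(16,C')$. The weight in $\mathcal U_k$ has mean one, and its square multiplied by $e^{C'k^2/N}$ has mean at most $1/I(\kappa k)$. The last assertion follows from the conditional independence of the visits. □

*Proof of Theorem* 2. We use either the Gaussian errors in the statement or two-point measurements, for which $U_j=\pm L'$ with probabilities $\{1\pm X(T_j)/L'\}/2$. Here $L'$ is twice a common bound for $L_0$ and the paths in Lemma A4. We use Le Cam's and Assouad's methods (Tsybakov, 2009, Ch. 2), together with the fact that the squared total variation distance between $n$-fold products is at most $n$ times the $\chi^2$ divergence.

(a) *The second term of* (2). In the construction above, take $h_l=\phi_1$, $k=\lfloor\lambda/\pi\rfloor$ and $J=\max(K,\lceil\lambda^{s/\tau}\rceil)$. By (A1), the squared distance between the two projectors is of order $J^{1-2b}\asymp\lambda^{-s(2b-1)/\tau}$.

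Given $N=m$, let $\ell_X$ be the conditional density of the measurements, and let $\partial$ denote differentiation with respect to a constant added to $X$. Then

$$\int(\partial^j\ell_X)^2/\ell_X\le j!\,(Cm)^j.\tag{A3}$$

For Gaussian errors the integral equals $j!(m/\sigma^2)^j$. For two-point measurements, $\partial^j\ell_X/\ell_X$ is $j!$ times the $j$th elementary symmetric polynomial in $m$ independent, centred and bounded scores. This proves (A3), and shows that in this case the integral vanishes for $j>m$.

For $\omega\in\{\lambda,2\lambda\}$, the primitive $\int_{-\pi/\lambda}^ve^{i\omega x}dx$ vanishes at $v=\pm\pi/\lambda$ and is bounded by $2/\lambda$. Integrating (A2) by parts once in each of $V_1,\ldots,V_j$ therefore gives

$$|E_{\mathbb P}\{(p_1-p_0)\ell_X\}|\le C\lambda^{-s}(2/\lambda)^jE_{\mathbb Q}|\partial^j\ell_X|\qquad(0\le j\le k).$$

Under either model, the joint density of $Y$ and the measurements is at least $E_{\mathbb Q}(\ell_X)/8$. By the Cauchy–Schwarz inequality and (A3), the divergence given $N=m$ satisfies

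$$\chi_m^2\le C\lambda^{-2s}(C_3jm/\lambda^2)^j\qquad(0\le j\le k).$$

With $j=\min\{k,\lfloor\lambda^2/(eC_3m)\rfloor\}$, this is at most $C\lambda^{-2s}e^{-j}$. If $m\ge k$, then $j\ge c\lambda^2/m-1$. If $m<k$, then $j\ge c\lambda-1$, and for two-point measurements the choice $j=k$ gives $\chi_m^2=0$.

Averaging over $N$, we obtain $\chi^2\le C\lambda^{-2s}I(c\lambda)$, with an additional term $Ce^{-c\lambda}$ for Gaussian errors. Take $\lambda=C_4\lambda_n$ with $cC_4\ge2$. Since $nI(2\lambda_n)<(2\lambda_n)^{2s}$,

$$n\lambda^{-2s}I(c\lambda)\le(2/C_4)^{2s}.$$

If $\bar F(x)\ge e^{-Cx}$, then (8) gives $\lambda_n\ge c\log n$, so $ne^{-c\lambda}\to0$ for large $C_4$. In either case a large $C_4$ makes the total variation distance at most $1/2$. Under one of the two models, any estimator then errs by at least half the distance between the projectors with probability at least $1/4$.

(b) *The first term of* (2). Take $J=\lceil n^{1/(2a+2b)}\rceil$ and $X=X^0$. For $\omega\in\{-1,1\}^J$, put

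$$\beta_\omega=\phi_1+c_1J^{-b}\sum_{J<j\le2J}\omega_j\phi_j,\qquad\mathrm{pr}(Y=y_1\mid X)=\tfrac12+c_0\Big(\langle\beta_\omega,X\rangle+\sum_{j=2}^K\eta_j^2\Big).$$

For small $c_0$ and $c_1$ these models lie in $\mathcal M$, with probabilities in $[1/4,3/4]$. Since $P_\omega\phi_1=\beta_\omega/\|\beta_\omega\|^2$, the distance $\|P_\omega-P_{\omega'}\|_{\mathrm H}^2$ is at least $cc_1^2J^{-2b}$ times the Hamming distance.

Let $\mathcal D$ denote one subject's count and measurements, whose law does not depend on $\omega$. Changing $\omega_j$ gives a divergence of at most

$$\chi_j^2=Cc_1^2J^{-a-2b}E[\{E(\eta_j\mid\mathcal D)\}^2].$$

The truncation event is a product event, so $\eta=(\eta_j)_{J<j\le2J}$ is independent of the component $X_0$. Its law is symmetric, with at most twice the standard normal density. Hence $E(e^{u^{\mathrm T}\eta})\le2e^{|u|^2/2}-1\le e^{|u|^2}$. By the variational formula for the Kullback–Leibler divergence, the squared norm of the mean of $\eta$ under any other law is at most four times the divergence of that law from this one.

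Apply this to the law of $\eta$ given $(\mathcal D,X_0)$. The expected divergence is the mutual information of $\eta$ and $\mathcal D$ given $X_0$. That information is at most the expected divergence between the laws of $\mathcal D$ for the curves $X$ and $X_0$. Consequently,

$$E|E(\eta\mid\mathcal D)|^2\le E|E(\eta\mid\mathcal D,X_0)|^2\le CE(N)E\|X_1\|^2\le CE(N)J^{1-a}.$$

Thus $J^{-1}\sum_jn\chi_j^2\le Cc_1^2nE(N)J^{-2a-2b}\le1/4$ for small $c_1$. By Assouad's argument, any estimator of a uniformly drawn $\omega$ has mean Hamming error at least $\sum_j\{1-(n\chi_j^2)^{1/2}\}/2\ge J/4$. The error is at most $J$, so it is at least $J/8$ with probability at least $1/8$. Applying this to the $\omega$ for which $P_\omega$ is nearest to $\check P$ gives the bound $cJ^{1-2b}$. Combining (a) and (b) completes the proof. □

*Proof of Theorem* 3. We have $\|B-\Pi_JB\|_a\le CJ^{-\tau}\le C\rho$. For large $n$, symmetric orthonormalization of $\Pi_JB$ gives an element of $\mathcal B$ within $C\rho$ of $B$ in $\|\cdot\|_a$. By (4) and Assumption 2, some $(g',A)\in\mathcal F$ therefore has $E|g'(\langle A,X\rangle)-g(Z)|^2\le C\rho^2$.

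The statistic (6) has mean $E|g'(\langle A,X\rangle)-g(Z)|^2-E|g(Z)|^2$ and, by (5), variance at most $Cnv_n$. A volume bound gives $\log(J|\mathcal F|)\le C(J+\Lambda^K)\log J$. This is $o(n)$, because $v_n\ge1/n$ and $\delta_n\to0$.

Each block mean lies within two standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are within $C\delta_n^2$ of their targets with probability at least $1-1/J$. On that event, with the expectation taken over a new subject,

$$E|\tilde g(\tilde Z)-g(Z)|^2\le C\delta_n^2.\tag{A4}$$

Lemmas A2 and A3 give the bound in (i), as $J^a\rho^2\asymp J^{1-2b}$. Consistency follows because $nv_n$ depends on $n$ only through $\rho$.

For (ii), let $\lambda$ be large, and put $x=-\log I(\lambda)$ and $m=\max(\lambda,2\lambda^2/x)$. Since $I(\lambda)\ge e^{-\lambda^2/m}\bar F(m)$, we have $\bar F(m)\le e^{-x/2}$, and hence $\bar F(C_0^2m)\le e^{-2x}$. The event $C_0^2\lambda\le N<C_0^2m$ is empty unless $m=2\lambda^2/x$, and on it $C_0^4\lambda^2/N\ge2x$. Therefore $I(C_0^2\lambda)\le2I(\lambda)^2$.

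For large $n$ we have $nI(\lambda_n/2)\ge2$, so $I\{\lambda_n/(2C_0^2)\}\ge n^{-1/2}$. As $4\kappa\Lambda\le\lambda_n/(2C_0^2)$, it follows that $v_n\le Cn^{-1/2}$. Iterating the tail condition gives $\bar F(t)\le\exp(-ct^c)$ for large $t$. By (8), the quantities $\lambda_n$, $J$, $\Lambda$ and $1/\rho$ are then bounded by powers of $\log n$. Thus $\delta_n\le C\rho$ and $J^a\delta_n^2\le Cr_n$. □

*Proof of Theorem* 4. (a) *Orders of magnitude.* Assumption 6 gives $\tau\ge a+2$, so

$$\Lambda^{\max(K,2)}\le J,\qquad J^{a+2}\rho\le C.\tag{A5}$$

Since $4\kappa\Lambda<\lambda_n$, we have $nI(4\kappa\Lambda)\ge(4\kappa\Lambda)^{2s}\ge c\rho^{-2}$. The choice of $\rho$ also gives $1/n\le C\rho^2J^{-a-1}$.

If the function in Assumption 5 is nondecreasing, then (8) gives $I(\lambda)\ge c\lambda^{-2(s-2)}$, so $v_n\le C/n$. If it is nonincreasing, the identity in (8) gives $I(t\lambda)\le Ct^{2-s}I(\lambda)$ for $t,\lambda\ge1$. Then $\{nI(\kappa k)\}^{-1}\le C(k/\Lambda)^{s-2}\rho^2$, so $v_n\le C\rho^2\Lambda^{2-s}\le C\rho^3J$. In both cases, using (A5) and $a>1$,

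$$v_n\le C\rho^2J^{-a-1},\qquad\delta_n^2\le C\rho J^{-1/2},\qquad\Lambda\delta_n^2\le C\rho,\qquad\Lambda\delta_n\to0.\tag{A6}$$

From now on we condition on a pilot satisfying (A4). Take $M$ and $\Delta_1$ from Lemma A2 and put $g_1(z)=g(M^{\mathrm T}z)$, so that $g(Z)=g_1(\tilde Z+\langle\Delta_1,X\rangle)$. By (A4) and Assumption 2, $g_1-\tilde g$ has $L^2$ norm at most $C\delta_n$ on the ball of radius 3.

On this ball we use the interpolation inequality $\|\dot f\|_{L^2}\le C(\Lambda\|f\|_{L^2}+\Lambda^{1-s}\|f\|_{C^s})$ (Adams & Fournier, 2003, Theorem 5.2). As $\Lambda^{-s}\le C\delta_n$, it gives

$$\int_{|z|\le3}|\dot g_1-\dot{\tilde g}|^2\le C\Lambda^2\delta_n^2.\tag{A7}$$

The image of $\{|z|\le2\}$ under $M^{\mathrm T}$ contains the unit ball. Hence Assumption 4, (A6) and (A7) imply that $\int_{|z|\le2}\dot{\tilde g}^{\mathrm T}\dot{\tilde g}\ge cI_K$.

(b) *The matrix $\Gamma$.* Partition $\Gamma$ according to $(d,\Delta)$. We show that

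$$c|\theta|^2\le\theta^{\mathrm T}\Gamma\theta\le C|\theta|^2,\qquad\|\Gamma_{21}\|_{\mathrm H}\le C.\tag{A8}$$

The upper bound on the quadratic form follows from Assumption 2. For the lower bound, write $\Delta=AM'$, where $(\tilde B,A)$ is a frame of size $2K$. Restrict the expectation to $|\tilde Z|\le2$ and $|\langle A,X\rangle|\le1$, and replace the density by its lower bound. By symmetry in $\zeta$,

$$\theta^{\mathrm T}\Gamma\theta\ge c\int_{|z|\le2}\int_{|\zeta|\le1}|d(z)+\dot{\tilde g}(z)M'^{\mathrm T}\zeta|^2\,d\zeta\,dz\ge c\|\Delta\|_a^2.$$

It follows that $E(w^2|d|^2)\le2\theta^{\mathrm T}\Gamma\theta+C\|\Delta\|_a^2\le C\theta^{\mathrm T}\Gamma\theta$. By (7), $\int w^2|d|^2d\mu\le CE(w^2|d|^2)+C\rho^2\|d\|_\mu^2$, which completes the lower bound.

By the Cauchy–Schwarz inequality, the $j$th row of $\Gamma_{21}$ has squared norm at most $CE[w^2\{E(\langle u_j,X\rangle\mid\tilde Z)\}^2]$. On $\{|\tilde Z|\le3\}$,

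$$\sum_j\{E(\langle u_j,X\rangle\mid\tilde Z)\}^2\le K\sup_{u\in H_J,\,\|u\|_a=1}\{E(\langle u,X\rangle\mid\tilde Z)\}^2\le C.$$

The complementary event contributes at most $C\rho^2J$. This proves (A8).

(c) *Bias.* Let $\bar g_1\in\mathcal P_\Lambda^q$ approximate $g_1$ as in (4), and put $\theta_0=(d_0,\Pi_J\Delta_1)$ with $d_0=\bar g_1-\tilde g$. This is an admissible increment, because $\tilde B\in H_J^K$. By Taylor's theorem, the remainder $r=g(Z)-\tilde g(\tilde Z)-f_{\theta_0}$ equals

$$(g_1-\bar g_1)(\tilde Z)+(\dot g_1-\dot{\tilde g})(\tilde Z)\langle\Delta_1,X\rangle+\dot{\tilde g}(\tilde Z)\langle\Delta_1-\Pi_J\Delta_1,X\rangle+O(|\langle\Delta_1,X\rangle|^2).$$

The first and third terms have second moments at most $C\rho^2$, since $\Delta_1-\Pi_J\Delta_1=(B-\Pi_JB)M^{-1}$. On $\{|\tilde Z|\le3\}$, Assumption 2 and (A7) bound the second moments of the other two by $C\Lambda^2\delta_n^4\le C\rho^2$. Elsewhere $r$ is bounded and $|w|\le C\rho$. Thus $E(w^2|r|^2)\le C\rho^2$. For every $\theta$,

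$$\theta^{\mathrm T}(\Psi-\Gamma\theta_0)=E(w^2f_\theta^{\mathrm T}r)-\rho^2\int d^{\mathrm T}d_0\,d\mu\le C\rho|\theta|,$$

because $d_0$ is bounded and $\rho\|d\|_\mu\le|\theta|$. Hence $|\Gamma^{-1}\Psi-\theta_0|\le C\rho$.

(d) *Variance.* Write $\hat\Psi-\Psi=\xi=(\xi_1,\xi_2)$, and note that $\|u_j\|^2\le J^a$. Since $\mathcal U_{4\Lambda}$ is linear, every unit linear combination of the entries of $\xi_1$ is a centred sample mean of

$$W^{\mathrm T}\mathcal U_{4\Lambda}(w^2d)-\mathcal U_{4\Lambda}(w^2d^{\mathrm T}\tilde g)$$

for some $d$ with $\|wd\|_\mu\le1$. The polynomials that occur in $\xi_2$ and $\hat\Gamma_{22}$ have bounded $C^{s-1}$ norms. Proposition 1, (5) and part (a) therefore give

$$\|\mathrm{cov}(\xi_1)\|_{\mathrm{op}}\le C\rho^2,\qquad E|\xi_2|^2\le CJ^{a+1}v_n\le C\rho^2.\tag{A9}$$

Expansion in Chebyshev polynomials shows that $\|wd_i\|_\infty\le C\Lambda^{K/2}$. The entries of $\hat\Gamma_{11}$, $\hat\Gamma_{21}$ and $\hat\Gamma_{22}$ thus have variances at most $C\Lambda^K\rho^2$, $CJ^a\rho^2$ and $CJ^{2a}v_n$, respectively. There are at most $CJ^2$ entries, so

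$$E\|\hat\Gamma-\Gamma\|_{\mathrm H}^2\le CJ^{a+2}\rho^2\le C\rho.$$

Moreover, $|\Psi|^2\le C\delta_n^2\le C\rho$ and $E|\xi|^2\le CJ\rho^2\le C\rho$. By (A8), $\hat\Gamma$ is invertible with probability tending to one, and $|(\hat\Gamma^{-1}-\Gamma^{-1})\hat\Psi|=O_{\mathrm p}(\rho)$.

It remains to bound the $\Delta$-component of $\Gamma^{-1}\xi$, which is $(\Gamma^{-1})_{22}(\xi_2-\Gamma_{21}\Gamma_{11}^{-1}\xi_1)$. By (A8) and (A9), its mean square is at most

$$C\rho^2(1+\|\Gamma_{21}\|_{\mathrm H}^2)\le C\rho^2.$$

In particular, the dimension of the link space does not enter the bound.

Together with (c), this shows that $\|\hat\Delta-\Pi_J\Delta_1\|_a=O_{\mathrm p}(\rho)$, and hence that $\|\tilde B+\hat\Delta-BM^{-1}\|_a=O_{\mathrm p}(\rho)$. Lemma A3 gives $\|\hat P-P\|_{\mathrm H}^2=O_{\mathrm p}\{\rho^{(2b-1)/\tau}\}=O_{\mathrm p}(r_n)$. □

## References

Adams, R. A. & Fournier, J. J. F. (2003). *Sobolev Spaces*. Amsterdam: Academic Press, 2nd ed.

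Bagby, T., Bos, L. & Levenberg, N. (2002). Multivariate simultaneous approximation. *Constr. Approx.* **18**, 569–77.

Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–41.

Cesa-Bianchi, N., Shalev-Shwartz, S. & Shamir, O. (2010). Online learning of noisy data with kernels. arXiv:1005.2296.

Chen, D., Hall, P. & Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* **39**, 1720–47.

Chen, R., Tian, S., Huang, D., Lin, Q. & Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Ferré, L. & Yao, A.-F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–88.

Jiang, C.-R., Yu, W. & Wang, J.-L. (2014). Inverse regression for longitudinal data. *Ann. Statist.* **42**, 563–91.

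Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Statist. Assoc.* **86**, 316–27.

Ma, Y. & Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Nemirovsky, A. S. & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Radchenko, P., Qiao, X. & James, G. M. (2015). Index models for sparsely sampled functional data. *J. Am. Statist. Assoc.* **110**, 824–36.

Rhee, C.-H. & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–43.

Tian, K., Kong, W. & Valiant, G. (2017). Learning populations of parameters. *Adv. Neural Info. Proces. Syst.* **30**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

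Vinayak, R. K., Kong, W., Valiant, G. & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. Mach. Learn. Res.* **97**, 6448–57.

Xia, Y., Tong, H., Li, W. K. & Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Statist. Soc.* B **64**, 363–410.

Yan, S. & Yao, F. (2026). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yang, X. & Xu, J. (2022). Functional sufficient dimension reduction through distance covariance. arXiv:2202.13579.

Yao, F., Lei, E. & Wu, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika* **102**, 421–37.
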